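# NECESSARY AND SUFFICIENT CONDITIONS FOR STABLE ATTAINMENT TO IMPLY THE MINIMAX EQUALITY ON BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h$ be a closed convex-concave function on a product $X\times Y$ of Banach spaces, and suppose that $\sup_y\inf_x$ is finite and attained for every continuous linear perturbation of $h$. When $X$ is a Banach lattice, we prove that this forces the minimax equality for all such $h$ if and only if $X$ is reflexive, or $Y$ is reflexive, or $X$ contains no copy of $c_0$ and $Y$ contains no copy of $\ell^\infty$. In these cases the equality persists when any continuous convex function of $x$ and any continuous concave function of $y$ are added. We also determine the pairs of Banach lattices on which stable attainment by both players forces a saddle point. The proofs rest on a closed graph theorem for convex relations, obtained by a martingale argument. Applications include a reflexivity theorem of James type for continuous saddle functions and a Lagrangian duality theorem with multipliers in a predual.

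**Key words:** *stable minimax theorems, attainment, closedness condition, James' theorem, closed graph theorem, Banach lattices*

**Mathematics Subject Classification:** *49K35, 46B42, 46A30, 90C25*

---

## 1 Introduction

A minimax theorem for a convex-concave function $h$ typically reads

$$\inf_{x\in X}\sup_{y\in B}h(x,y)=\max_{y\in B}\inf_{x\in X}h(x,y).\tag{1.1}$$

It makes two assertions: the two values agree, and the maximizing player has an optimal strategy. The classical proofs derive both from compactness, either of $B$ [4] or of the upper level sets of one section $h(x_0,\cdot)$ [14]. Levine and Pomerol [11] found a weak\* closedness condition which characterizes (1.1) under all linear perturbations in $x$; see also [7]. Gwinner, Jeyakumar and Lee [6] showed that the same condition characterizes *global stability*, that is, the validity of (1.1) after any continuous convex function of $x$ is added. These characterizations treat equality and attainment together.

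For functions of one variable, attainment is known to be a strong hypothesis by itself. James' theorem [8] and its extensions [13, 15, 16, 20] show that a function on a Banach space has relatively weakly compact sublevel sets if all its linear perturbations attain their minimum. Connections between James' theorem and minimax theorems were developed by Simons [21] and by Ruiz Galán and Simons [19]. Applied to the right side of (1.1), however, the one-variable theorems give compactness only for the dual objective $\inf_x h(x,\cdot)$. In infinite dimensions this does not yield (1.1).

We ask when attainment implies equality. Let $X$ and $Y$ be Banach spaces, let $B\subset Y$, and let $h$ be closed in the sense of Section 2. We say that $h$ has *stable attainment* if

$$\sup_{y\in B}\inf_{x\in X}\big[h(x,y)-\langle p,x\rangle+\langle q,y\rangle\big]$$

is finite and the supremum is attained, for all $p\in X^*$ and $q\in Y^*$. Nothing is assumed about the minimizing player's problem. Our main result, Theorem 4.9, states that for a Banach lattice $X$ and any Banach space $Y$, stable attainment implies (1.1) for every closed $h$ if and only if

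$$X\text{ is reflexive,}\quad\text{or}\quad Y\text{ is reflexive,}\quad\text{or}\quad X\not\supset c_0\ \text{ and }\ Y\not\supset\ell^\infty .\tag{1.2}$$

In these cases the closedness condition of [6, 11] holds automatically, and

$$\inf_{x\in X}\sup_{y\in B}\big[f(x)+h(x,y)-g(y)\big]=\max_{y\in B}\inf_{x\in X}\big[f(x)+h(x,y)-g(y)\big]\tag{1.3}$$

for all continuous convex $f:X\to\mathbb R$ and $g:Y\to\mathbb R$.

The reflexive cases of (1.2) are within reach of classical conjugate duality (compare [18, 22]). The substance of the theorem is the third case, which to our knowledge is new. It covers, for instance, $X=L^1$ or a space of measures, with $Y$ any separable space. The positive result also holds for $X=W^{1,1}$, $BV$ and the trace class on $\ell^2$. Condition (1.2) is necessary for arbitrary Banach spaces, but it is not sufficient in that generality.

The key step is a closed graph theorem for convex relations from $X^*$ to $Y$ (Theorem 3.4). Its linear prototypes are Kalton's closed graph theorem [9] and the Diestel–Faires theorem [3]. A convex relation supplies only set functions that are additive modulo a weakly compact set. We show that such a set function can be corrected to an additive one on an infinite subset. For nearly additive scalar set functions, the basic result is due to Kalton and Roberts [10]; our argument is different and uses martingale convergence.

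For arbitrary Banach spaces we also show that a compactness condition is necessary and sufficient for a closed $h$ to satisfy (1.1) under all linear perturbations in both variables (Theorem 4.2). Section 5 gives applications to saddle points, reflexivity and Lagrangian duality.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and $U_Y$ is the closed unit ball of $Y$. We write $X\supset c_0$ if $X$ has a subspace isomorphic to $c_0$, and similarly for $\ell^1$ and $\ell^\infty$. On $X^*\times Y$ we use the product $\tau$ of the weak\* and weak topologies. The dual of $(X^*\times Y,\tau)$ is $X\times Y^*$.

A *saddle function* on $X\times Y$ is a function $h:X\times B\to\mathbb R\cup\{+\infty\}$, with $B\subset Y$ nonempty and convex, which is proper, lower semicontinuous and convex in $x$, and concave in $y$. Constraints on $x$ are expressed by the value $+\infty$. Put

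$$\Phi(p,y)=\sup_{x\in X}[\langle p,x\rangle-h(x,y)],\qquad \Psi(x,q)=\sup_{y\in B}[h(x,y)+\langle q,y\rangle],$$

with $\Phi(p,y)=+\infty$ for $y\notin B$. Then $\Phi$ is proper and convex. In line with Rockafellar's theory [18], we call $h$ *closed* if $\Phi$ is $\tau$-lower semicontinuous.

Closedness holds in the usual situation, where $A\subset X$ and $B$ are closed and convex, $h=+\infty$ for $x\notin A$, and on $A\times B$ the function $h$ is finite, lower semicontinuous in $x$ and upper semicontinuous in $y$. Indeed, $\Phi$ is then a supremum of $\tau$-lower semicontinuous functions.

The lower and upper values of the perturbed function $h-\langle p,x\rangle+\langle q,y\rangle$ are

$$v_-(p,q)=\sup_{y\in B}[\langle q,y\rangle-\Phi(p,y)],\qquad v_+(p,q)=\inf_{x\in X}[\Psi(x,q)-\langle p,x\rangle].$$

We say that a value is *attained* if the extremum displayed here is attained. Since $\Phi>-\infty$, an attained lower value is never $+\infty$.

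We use the following known results.

**(A)** [6, Theorem 3.1] Suppose that $\sup_{y\in B}h(\hat x,y)<+\infty$ for some $\hat x$. The set $\mathcal E(h)=\bigcup_{y\in B}\operatorname{epi}\Phi(\cdot,y)$ is weak\* closed if and only if (1.3) holds with $g=0$ for every continuous convex $f$.

**(B)** ([20]; in this form, [13]) If $\varphi:Y\to\mathbb R\cup\{+\infty\}$ is proper and $\varphi-q$ attains its minimum for each $q\in Y^*$, then the sublevel sets of $\varphi$ are relatively weakly compact.

**(C)** (Diestel–Faires [3, Theorem I.4.2]) If $Y\not\supset\ell^\infty$ and $\mu$ is a bounded finitely additive $Y$-valued function on a $\sigma$-algebra, then $\mu(E_k)\to0$ for every disjoint sequence $(E_k)$.

**(D)** [2] A martingale with values in a weakly compact convex subset of $Y$ converges almost surely and in $L^1$-norm.

**(E)** [4] If $K$ is compact and convex, $L$ is convex, and $F:K\times L\to\mathbb R$ is convex and lower semicontinuous on $K$ and concave on $L$, then $\min_K\sup_LF=\sup_L\min_KF$.

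**(F)** (Robinson–Ursescu; see [22, Section 1.3]) Let $C\subset X^*\times Y$ be norm closed and convex, with $(0,0)\in C$. If the projection of $C$ on $X^*$ is absorbing, then the projection of $C\cap(X^*\times U_Y)$ contains a ball about $0$.

**Lemma 2.1.** *Every proper convex $\tau$-lower semicontinuous function $\Phi$ on $X^*\times Y$ comes from a closed saddle function, and then $\Psi$ is the conjugate of $\Phi$. Moreover, every closed saddle function $h$ on $X\times Y$ has a transpose $\tilde h$, a closed saddle function on $Y\times X$ with $\tilde\Phi(q,x)=\Psi(x,q)$ and $\tilde\Psi(y,p)=\Phi(p,y)$. In particular, $\tilde v_\mp(q,p)=-v_\pm(p,q)$.*

*Proof.* Let $B$ be the projection of $\operatorname{dom}\Phi$ on $Y$, and put $h(x,y)=\sup_p[\langle p,x\rangle-\Phi(p,y)]$. This is concave in $y$ because $\Phi$ is convex. By the Fenchel–Moreau theorem, $h(\cdot,y)$ is proper with conjugate $\Phi(\cdot,y)$. Substitution gives

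$$\Psi(x,q)=\sup_{p,y}[\langle p,x\rangle+\langle q,y\rangle-\Phi(p,y)].$$

Hence $\Psi$ is proper, convex and lower semicontinuous for the weak $\times$ weak\* topology, and its conjugate is $\Phi$. Applying the first assertion to $\Psi$, with the spaces exchanged, gives $\tilde h$. □

A series $\sum p_n$ in $X^*$ is *weakly unconditionally Cauchy* (wuC) if $\sum|\xi(p_n)|<\infty$ for all $\xi\in X^{**}$. The weak\* sums $p_E=\sum_{n\in E}p_n$, $E\subset\mathbb N$, then exist and form a bounded set. The space $X$ has *property* (X) of Godefroy and Talagrand [5] if every $\xi\in X^{**}$ satisfying $\xi(p_{\mathbb N})=\sum\xi(p_n)$ for all wuC series belongs to $X$.

Let $X$ be a Banach lattice with $X\not\supset c_0$. Then $X$ is a projection band in $X^{**}$. For $e\ge0$, the closed ideal $X_e$ generated by $e$ is the range of a band projection $P_e$ with $\|P_e\|\le1$. If $X$ is not reflexive, then $X\supset\ell^1$. For these facts see [12, Sections 1.a and 1.c]. The next lemma is essentially known (compare [5]), and we include its short proof.

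**Lemma 2.2.** *If $X$ is a Banach lattice and $X\not\supset c_0$, then each $X_e$ has property* (X).

*Proof.* We may assume $X=X_e$. Let $\xi$ satisfy the condition on wuC series. After subtracting its component in $X$, we may assume $|\xi|\wedge e=0$, and we must show $\xi=0$.

Fix $p\ge0$ in $X^*$. By the Riesz–Kantorovich formula there are $0\le u_k\le p$ with $|\xi|(u_k)+\langle p-u_k,e\rangle\le2^{-k}$. The elements $w_n=\inf_{k\ge n}u_k$ increase and satisfy

$$|\xi|(w_n)=0,\qquad \langle p-w_n,e\rangle\le2^{1-n}.$$

Since $0\le p-w_n\le p$ and the ideal generated by $e$ is dense, $w_n\to p$ weak\*. The series $w_1+\sum(w_{n+1}-w_n)$ has positive terms and bounded partial sums, so it is wuC. Therefore $\xi(p)=\lim\xi(w_n)=0$. □

Let $\mathcal X$ be the class consisting of the spaces with property (X) and the closed subspaces of Banach lattices that do not contain $c_0$, up to isomorphism. It contains every $L^1(\mu)$, every space $C(K)^*$ of measures, and hence $W^{1,1}(\Omega)$ and $BV(\Omega)$. It also contains every separable L-embedded space [17], such as the trace class on $\ell^2$.

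We call the pair $(X,Y)$ *admissible* if $X$ is reflexive, or $Y$ is reflexive, or $X\in\mathcal X$ and $Y\not\supset\ell^\infty$.

## 3 A Closed Graph Theorem for Convex Relations

In this section a *set function on* $N\subset\mathbb N$ is a map $m$ from the family of all subsets of $N$ to $Y$, with $m(\emptyset)=0$. Its *defect* is

$$\partial m(E,F)=m(E\cup F)-m(E)-m(F)\qquad(E\cap F=\emptyset).$$

We write $\partial m\in W$ or $m'-m\in W$ when all the values lie in $W$. In the next three lemmas, $W\subset Y$ is absolutely convex and weakly compact.

**Lemma 3.1.** *Let $m$ be a set function on an infinite set $N$ with $\partial m\in W$, and let $\varepsilon>0$. Then there are an infinite $M\subset N$ and a set function $m'$ on $M$ with $m'-m\in W$ and $\|\partial m'\|\le\varepsilon$.*

*Proof.* Suppose not, and split $N$ into disjoint infinite sets $N_1,N_2,\dots$. Let $\mathcal L_k$ consist of the set functions $\alpha$ on $N_k$ with $\alpha-m\in W$. It is convex and compact for pointwise weak convergence. For $\theta=(\alpha,\beta,\gamma)\in\mathcal L_k^3$ and disjoint $E,F\subset N_k$, put

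$$d_\theta(E,F)=\gamma(E\cup F)-\alpha(E)-\beta(F).$$

We have $\partial\gamma(E,F)=d_\theta(E,F)-d_\theta(E,\emptyset)-d_\theta(\emptyset,F)$. Our supposition therefore gives $\sup\|d_\theta\|>\varepsilon/3$ for every $\theta$.

Each function $\theta\mapsto\|d_\theta(E,F)\|$ is convex and lower semicontinuous. By (E), there is a finitely supported probability $\nu$ on the disjoint pairs in $N_k$ such that $\int\|d_\theta\|\,d\nu\ge\varepsilon/4$ for all $\theta$. Let $\nu_k$ be the average of $\nu$ and the point mass at $(\emptyset,\emptyset)$. Then

$$\int\|d_\theta-c\|\,d\nu_k=\frac12\int\|d_\theta-c\|\,d\nu+\frac12\|c\|\ge\frac\varepsilon8\qquad(\theta\in\mathcal L_k^3,\ c\in Y).\tag{3.1}$$

Take independent random pairs $\omega_k=(E_k,F_k)$ with laws $\nu_k$, and put

$$\Delta_n=\partial m(E_1\cup\dots\cup E_n,\ F_1\cup\dots\cup F_n)\in W.$$

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and define

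$$Z_k=\operatorname*{w-lim}_{n\to\mathcal U}\ \mathbb E[\Delta_n\mid\omega_1,\dots,\omega_k]\qquad(k\ge0).$$

All the expectations are finite averages, so they commute with weak limits. Thus $(Z_k)$ is a martingale with values in $W$.

Fix $k\ge1$. For $n\ge k$, let $E'$ and $F'$ be the unions of the $E_j$ and of the $F_j$ over $j\le n$, $j\ne k$. For $G\subset N_k$ define

$$\begin{aligned}\alpha_n(G)&=\mathbb E[m(E'\cup G)-m(E')],\\ \beta_n(G)&=\mathbb E[m(F'\cup G)-m(F')],\\ \gamma_n(G)&=\mathbb E[m(E'\cup F'\cup G)-m(E'\cup F')].\end{aligned}$$

Each of these differs from $m(G)$ by an average of defects. Hence $\theta_n=(\alpha_n,\beta_n,\gamma_n)\in\mathcal L_k^3$. By independence,

$$\mathbb E[\Delta_n\mid\omega_k]=d_{\theta_n}(\omega_k)+\mathbb E\,\partial m(E',F').$$

Pass to the limit along $\mathcal U$, and note that $\mathbb E[Z_{k-1}\mid\omega_k]$ is constant. We obtain $\theta\in\mathcal L_k^3$ and $c\in Y$ with

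$$\mathbb E[Z_k-Z_{k-1}\mid\omega_k]=d_\theta(\omega_k)-c.$$

By Jensen's inequality and (3.1), $\mathbb E\|Z_k-Z_{k-1}\|\ge\varepsilon/8$ for every $k$. This contradicts (D). □

**Lemma 3.2.** *Let $m$ be a set function on $\mathbb N$ with $\partial m\in W$, and let $\varepsilon>0$. Then there are an infinite $M\subset\mathbb N$ and a finitely additive set function $\mu$ on $M$ with $\mu-m\in W+\varepsilon U_Y$.*

*Proof.* Put $\varepsilon_j=2^{-j-1}\varepsilon$, $M_0=\mathbb N$, $m_0=m$ and $W_0=W$. Suppose that $m_j$ is defined on an infinite set $M_j$, with defect in an absolutely convex weakly compact set $W_j$. Let $n_j=\min M_j$. Lemma 3.1 gives an infinite $M_{j+1}\subset M_j\setminus\{n_j\}$ and a set function $m_{j+1}$ on it with

$$m_{j+1}-m_j\in W_j,\qquad \partial m_{j+1}\in W_{j+1}:=4W_j\cap\varepsilon_{j+1}U_Y .$$

Let $M=\{n_1,n_2,\dots\}$. For $E\subset M$ and $j\ge1$, put

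$$\mu_j(E)=\sum_{1\le i<j}m_i(E\cap\{n_i\})+m_j(E\cap M_j).$$

The terms of the sum are additive in $E$, so $\|\partial\mu_j\|\le\varepsilon_j$. Also,

$$\mu_{j+1}(E)-\mu_j(E)=(m_{j+1}-m_j)(E\cap M_{j+1})-\partial m_j(E\cap\{n_j\},E\cap M_{j+1}),$$

which has norm at most $2\varepsilon_j$. Hence $\mu_j$ converges to a finitely additive $\mu$, and $\|\mu-\mu_1\|\le\varepsilon$. Finally, $\mu_1-m=m_1-m\in W$. □

**Lemma 3.3.** *Suppose that $Y\not\supset\ell^\infty$, and let $m$ be a bounded set function on $\mathbb N$ with $\partial m\in W$. Then $\{m(F):F\text{ finite}\}$ is relatively weakly compact.*

*Proof.* Fix $\varepsilon>0$. We claim that for some $n$, every finite $F\subset(n,\infty)$ satisfies $m(F)\in W+2\varepsilon U_Y$.

Otherwise there are disjoint finite sets $F_k$ with $m(F_k)\notin W+2\varepsilon U_Y$. Apply Lemma 3.2 to $E\mapsto m(\bigcup_{k\in E}F_k)$. The resulting $\mu$ is bounded and finitely additive, and $\|\mu(\{k\})\|>\varepsilon$ for all $k\in M$. This contradicts (C).

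By the claim, the set in question lies in

$$\{m(E):E\subset\{1,\dots,n\}\}+2W+2\varepsilon U_Y .$$

Every point of its weak\* closure in $Y^{**}$ is therefore within $2\varepsilon$ of $Y$. Since $\varepsilon$ is arbitrary, that closure lies in $Y$. □

**Theorem 3.4 (Convex Closed Graph Theorem).** *Let $(X,Y)$ be admissible, and let $C\subset X^*\times Y$ be convex and $\tau$-closed. Suppose that the projection of $C$ on $X^*$ is absorbing and that the single fibre $C_0=\{y:(0,y)\in C\}$ is weakly compact. Then $C^r=C\cap(rU_{X^*}\times Y)$ is $\tau$-compact for every $r>0$.*

*Proof.* Call $D\subset X^*\times Y$ a *disc* if it is bounded, absolutely convex and $\tau$-closed, its projection on $X^*$ contains a ball $\delta U_{X^*}$ with $\delta>0$, and its fibre over $0$ is weakly compact.

*Step 1. Reduction to discs.* After a translation in $Y$, we have $(0,0)\in C$. By (F), there is $\delta>0$ such that every $p\in\delta U_{X^*}$ admits $y\in U_Y$ with $(p,y)\in C$. We may assume $t=r/\delta\ge1$.

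Given $(p,y)\in C^r$, choose $y'\in U_Y$ with $(-p/t,y')\in C^r$. Convexity gives $y+ty'\in(1+t)C_0$. Thus $C^r$ is bounded, and

$$-(p,y)=t(-p/t,y')-(0,y+ty')\in K:=tC^r-(1+t)(\{0\}\times C_0).$$

The set $K$ is bounded and convex. It is $\tau$-closed, being the sum of a closed set and a compact set, and its fibre over $0$ is weakly compact. It contains both $C^r$ and $-C^r$, so $K\cap(-K)$ is a disc containing $C^r$. It therefore suffices to prove that every disc $D$ is compact. This is clear if $Y$ is reflexive.

*Step 2. A functional which is constant on fibres.* Let $W$ be the fibre of $D$ over $0$, and write $|q|_W=\sup_{y\in W}|\langle q,y\rangle|$. Let $\overline D$ be the weak\* closure of $D$ in $X^*\times Y^{**}$. It is compact, and it meets $X^*\times Y$ exactly in $D$.

Let $D^\circ\subset X\times Y^*$ be the polar of $D$, and let $Q$ be its projection on $Y^*$. By the bipolar theorem, the polar of $Q$ in $Y$ is $W$. So $Q$ is weak\* dense in $\{q:|q|_W\le1\}$. Since $Q$ is convex and $W$ is weakly compact, the Mackey–Arens theorem shows that $Q$ is dense in this set for the seminorm $|\cdot|_W$ as well.

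Fix $q$ with $|q|_W\le1$. We can then choose successively $(x_n,q_n)\in2^{-n}D^\circ$, $n\ge0$, with $|q-q_0-\dots-q_n|_W\le2^{-n-1}$. Define

$$\ell(p,\eta)=\langle\eta,q\rangle-\sum_{n\ge0}\big(\langle p,x_n\rangle+\langle\eta,q_n\rangle\big).$$

The series converges uniformly on $\overline D$. Thus $\ell$ is linear on the span of $\overline D$, is continuous on $\overline D$, and satisfies

$$|\ell(p,\eta)-\langle\eta,q\rangle|\le2\quad\text{on }\overline D.\tag{3.2}$$

It vanishes on $\{0\}\times W$. Two points of $\operatorname{span}D$ with the same first coordinate differ by a multiple of a point of $\{0\}\times W$. Hence there is a linear functional $\xi$ on $X^*$ with

$$\ell(p,y)=\xi(p)\qquad((p,y)\in\operatorname{span}D).\tag{3.3}$$

It is bounded on $\delta U_{X^*}$, so $\xi\in X^{**}$.

We claim that $D$ is compact if $\xi\in X$ for every choice of $q$. In that case (3.3) extends to $\overline D$ by continuity. If $(0,\eta)\in\overline D$, then (3.2) gives $|\langle\eta,q\rangle|\le2$ whenever $|q|_W\le1$. As $W$ is absolutely convex and weak\* compact in $Y^{**}$, it follows that $\eta\in2W$. For general $(p,\eta)\in\overline D$, choose $y$ and $\lambda>0$ with $(p,y)\in\lambda D$. Then $(0,\eta-y)\in(1+\lambda)\overline D$, so $\eta\in Y$. Hence $\overline D=D$, which proves the claim. In particular, the theorem holds if $X$ is reflexive.

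*Step 3. The case where $X$ has property* (X) *and $Y\not\supset\ell^\infty$.* Let $\sum p_n$ be wuC, scaled so that $\|p_E\|\le\delta$ for all $E\subset\mathbb N$. Choose $m(E)$ with $(p_E,m(E))\in D$ and $m(\emptyset)=0$. Then $m$ is bounded and $\partial m\in3W$.

By Lemma 3.3, the sequence $m(\{1,\dots,n\})$ has a weak cluster point $y$. So $(p_{\mathbb N},y)$ is a $\tau$-cluster point of the points $(p_1+\dots+p_n,\ m(\{1,\dots,n\}))$, and it lies in $D$. By (3.3) and the continuity of $\ell$, the number $\xi(p_{\mathbb N})$ is a cluster point of the convergent sequence $\sum_{k\le n}\xi(p_k)$. Thus $\xi(p_{\mathbb N})=\sum\xi(p_k)$. Property (X) gives $\xi\in X$, and Step 2 shows that $D$ is compact.

*Step 4. The case where $X$ is a Banach lattice, $X\not\supset c_0$ and $Y\not\supset\ell^\infty$.* For $e\ge0$, the set

$$D_e=\{(u,y)\in X_e^*\times Y:(u\circ P_e,y)\in D\}$$

is a disc. It is compact by Lemma 2.2 and Step 3. Let $L$ be the union of the projections of the sets $D_e$ on $Y$. These projections increase with $X_e$, and countably many bands $X_{e_n}$ always lie in a single band $X_e$. Hence $L$ is relatively weakly compact, by the Eberlein–Šmulian theorem. Let $\overline L$ be its weak closure.

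If $\|p\|\le\delta$, the net $(p\circ P_e)_{e\ge0}$ lies in $\delta U_{X^*}$ and converges weak\* to $p$. Choose $y_e\in L$ with $(p\circ P_e,y_e)\in D$. A cluster point gives $y'\in\overline L$ with $(p,y')\in D$.

Now take $t\ge1$ such that $\|p\|\le t\delta$ on $D$. For $(p,y)\in D$, choose $y'\in\overline L$ with $(p/t,y')\in D$. Then $y-ty'\in(1+t)W$. Thus $D$ is a closed subset of the compact set $t\delta U_{X^*}\times(t\overline L+(1+t)W)$.

*Step 5. Subspaces.* Let $X$ be a closed subspace of a lattice $\tilde X$ as in Step 4, and suppose that $\|p\|\le\rho$ on $D$. Then

$$\{(\tilde p,y)\in\rho U_{\tilde X^*}\times Y:(\tilde p|_X,y)\in D\}$$

is a disc, so it is compact. By the Hahn–Banach theorem, restriction maps it continuously onto $D$. □

## 4 Globally Stable Minimax Theorems

For a closed saddle function $h$, and for $q\in Y^*$ and $r>0$, consider the $\tau$-closed set

$$K(q,r)=\{(p,y):\|p\|\le r,\ \Phi(p,y)-\langle q,y\rangle\le r\}.$$

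We first relate the compactness of these sets to the closedness condition of [6].

**Lemma 4.1.** *Let $h$ be closed. If $K(0,r)$ is $\tau$-compact for every $r$, then $\mathcal E(h)$ is weak\* closed, and (1.3) holds with $g=0$ for every continuous convex $f$.*

*Proof.* The function $\phi(p)=\inf_y\Phi(p,y)$ is convex. By compactness, the infimum is attained whenever $\phi(p)<+\infty$. So $\phi$ is proper and $\operatorname{epi}\phi=\mathcal E(h)$.

The intersection of a sublevel set of $\phi$ with a closed ball is the projection of a $\tau$-compact set. By the Krein–Šmulian theorem, $\phi$ is weak\* lower semicontinuous. Hence $\mathcal E(h)$ is closed, and $\phi$ has a minorant $\langle\cdot,\hat x\rangle-c$ with $\hat x\in X$. This gives $h(\hat x,y)\le c$ for all $y\in B$, and (A) applies. □

The next theorem holds in arbitrary Banach spaces. It is the analogue of James' theorem for the full statement (1.1).

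**Theorem 4.2 (Compactness Criterion).** *For a closed saddle function $h$, the following are equivalent:*

(i) *for all $p$ and $q$, the value $v_-(p,q)$ is attained and equals $v_+(p,q)$;*

(ii) *all the sets $K(q,r)$ are $\tau$-compact;*

(iii) *(1.3) holds for all continuous convex $f$ and $g$.*

*Proof.* Suppose that (i) holds, and put $h^q=h+\langle q,y\rangle$. Then $\mathcal E(h^q)$ is the epigraph of

$$p\mapsto-v_+(p,q)=\sup_x[\langle p,x\rangle-\Psi(x,q)],$$

so it is weak\* closed. Also $v_+(0,q)<+\infty$. Thus (A) applies to $h^q$, for every $q$, with $f=r\|\cdot\|$. Define

$$\varphi(y)=-\inf_x\big[r\|x\|+h(x,y)\big]\quad(y\in B),\qquad\varphi(y)=+\infty\quad(y\notin B).$$

By (A), $\varphi-q$ attains its minimum for every $q$. Moreover, $-\infty<\varphi(y)\le\Phi(p,y)$ whenever $\|p\|\le r$. If $K(q,r)$ is nonempty, then $\varphi$ is proper and

$$K(q,r)\subset rU_{X^*}\times\{y:\varphi(y)-\langle q,y\rangle\le r\}.$$

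Now (B), applied to $\varphi-q$, gives (ii).

Suppose that (ii) holds. The saddle function $h-g$ is closed, since its partial conjugate is $\Phi+g$. We have $g\ge-\langle q,\cdot\rangle-c$ for some $q$ and some $c\ge0$. So the set $K(0,r)$ formed for $h-g$ is a closed subset of the set $K(q,r+c)$ formed for $h$. Lemma 4.1 gives (iii). Finally, (i) is a special case of (iii). □

On admissible pairs, compactness is needed only for the dual objective.

**Theorem 4.3.** *Let $(X,Y)$ be admissible and let $h$ be closed. Suppose that $\{p:v_-(p,0)>-\infty\}$ is absorbing, and that the sets $\{y\in B:\inf_xh(x,y)\ge s\}$, $s\in\mathbb R$, are weakly compact. Then every $K(0,r)$ is $\tau$-compact. Consequently $\mathcal E(h)$ is weak\* closed, and (1.3) holds with $g=0$ for every continuous convex $f$.*

*Proof.* The first hypothesis says that the projection of $\operatorname{dom}\Phi$ on $X^*$ is absorbing. Choose $y_0$ with $\Phi(0,y_0)<+\infty$. It suffices to consider $r>\max\{0,\Phi(0,y_0)\}$.

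Let $C=\{\Phi\le r\}$. By convexity, $C$ contains an initial part of the segment from $(0,y_0)$ to any point of $\operatorname{dom}\Phi$. So its projection on $X^*$ is absorbing. Its fibre over $0$ is weakly compact by the second hypothesis. Apply Theorem 3.4 and then Lemma 4.1. □

**Theorem 4.4 (Minimax Theorem from Attainment).** *Let $(X,Y)$ be admissible. For a closed saddle function $h$, the following are equivalent:*

(i) *$v_-(p,0)>-\infty$ for every $p$, and $v_-(0,q)$ is attained for every $q$;*

(ii) *$h$ has stable attainment;*

(iii) *for all continuous convex $f$ and $g$, (1.3) holds with a finite common value.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i).

Suppose that (i) holds. The function $\Phi(0,\cdot)$ is proper and weakly lower semicontinuous. By (B), the sublevel sets of $\Phi(0,\cdot)-q$ are weakly compact for every $q$. Theorem 4.3, applied to $h+\langle q,y\rangle$, shows that every $K(q,r)$ is compact. Theorem 4.2 now gives (1.3).

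The common value is less than $+\infty$ because the maximum is attained. It exceeds $-\infty$ because $f$ has a continuous affine minorant and $v_-(p,0)>-\infty$ for every $p$. □

We now turn to examples. The first shows that neither half of Theorem 4.4(i) can be omitted.

**Example 4.5.** On $\ell^2\times\ell^2$, let $h(x,y)=\sum x_ny_n/n$. Then $v_-(0,q)=0$ is attained for all $q$. For $p=(1/n)$, however, $v_-(p,0)=-\infty$ and $v_+(p,0)=0$.

On $\ell^1\times c_0$, let $h(x,y)=\sum x_ny_n$ for $\|x\|\le1$, and $+\infty$ otherwise. Then $\Phi(p,y)=\|p-y\|_\infty$. So $v_-(p,0)=-\limsup|p_n|$ is finite for all $p$, while $v_+(p,0)=0$.

The remaining examples show that restrictions on the spaces are needed. Two observations will be used.

- A closed saddle function on a product of closed subspaces extends to $X\times Y$: keep $B$, and put $h=+\infty$ for the new points $x$. Its values and their attainment depend only on the restrictions of $p$ and $q$.
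- A linear perturbation preserves closedness and stable attainment. So a gap at some $(p,q)$ can always be moved to $(0,0)$.

**Example 4.6.** This construction uses failures of the linear closed graph theorem, in the spirit of [9]. Let $T:X^*\to Y$ be a bounded linear operator with $\tau$-closed graph, and suppose that $T^*q_0\notin X$ for some $q_0\in Y^*$. Put $\Phi(p,y)=\|p\|^2$ if $y=Tp$, and $+\infty$ otherwise. The closed saddle function given by Lemma 2.1 has

$$v_-(p,q)=\langle q,Tp\rangle-\|p\|^2,\qquad\Psi(x,q)=\tfrac14\|x+T^*q\|^2 .$$

It has stable attainment, but

$$v_+(0,q_0)=\tfrac14\operatorname{dist}(T^*q_0,X)^2>0=v_-(0,q_0).$$

Such an operator exists in each of the following cases.

(a) *$X\supset c_0$ and $Y$ is not reflexive.* Let $(e_n)\subset X$ be equivalent to the unit vector basis of $c_0$, and let $\|q_0\|=1$. The set $\{y\in2U_Y:\langle q_0,y\rangle=1\}$ is weakly closed and not weakly compact. So it contains a basic sequence $(b_n)$ [1, Theorem 1.5.6]. Put $Tp=\sum\langle p,e_n\rangle b_n$. The graph is described by the $\tau$-closed conditions $y\in\overline{\operatorname{span}}\{b_n\}$ and $b_n^*(y)=\langle p,e_n\rangle$, where the $b_n^*$ are the coefficient functionals. Moreover, $T^*q_0$ is the weak\* sum of $\sum e_n$, which is not in $X$.

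(b) *$X$ is not reflexive and $Y\supset\ell^\infty$.* We may take $Y=\ell^\infty$. Let $(a_n)$ be dense in the unit ball of a separable nonreflexive subspace $X_0$ of $X$, and put $Tp=(\langle p,a_n\rangle)_n$. The graph is $\tau$-closed. The set $T(U_{X^*})$ is the unit ball of an isometric copy of $X_0^*$, so it is not weakly compact. Hence $T$ is not weak\*-to-weak continuous, which means that $T^*(Y^*)\not\subset X$.

In the next two examples both players have a unique optimal strategy under every linear perturbation, and the values still differ.

**Example 4.7.** Let $X=Y=c_0$, let $B=\{y\in c_0:\sum|y_n-y_{n+1}|<\infty\}$, and let

$$h(x,y)=\sum_n x_n(y_n-y_{n+1})-y_1^2 .$$

Then $\Phi(p,y)=y_1^2$ if $p_n=y_n-y_{n+1}$ for all $n$, and $\Phi(p,y)=+\infty$ otherwise. So $h$ is closed.

For $p,q\in\ell^1$, put $P=\sum p_n$, $s_n=q_1+\dots+q_n$ and $s=\lim s_n$. The lower value is attained at $y_j=\sum_{n\ge j}p_n$ and equals $\sum p_ns_n-P^2$. In the variables $d_n=y_n-y_{n+1}$, we have

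$$\Psi(x,q)=\sup_{d\in\ell^1}\Big[\sum d_n(x_n+s_n)-\Big(\sum d_n\Big)^2\Big].$$

This is finite only when $x_n+s_n$ is constant, that is, at $x_n=s-s_n$. There it equals $s^2/4$. Thus $v_+$ is also finite and attained, and

$$v_+(p,q)-v_-(p,q)=(P-s/2)^2 .$$

**Example 4.8.** On $\ell^1\times\ell^\infty$, consider the continuous saddle function

$$h(x,y)=\sum_n x_ny_n-\limsup_n y_n^2 .$$

The lower value is attained at $y=p$ and equals $\langle q,p\rangle-\limsup p_n^2$. Write $q=a+q'$ with $a\in\ell^1$ and $q'\in c_0^\perp$. Then $\Psi(x,q)$ is finite only at $x=-a$, where it equals $\|q'\|^2/4$. So both values are always finite and attained, but

$$v_+(p,0)-v_-(p,0)=\limsup_n p_n^2 .$$

We can now prove the classification announced in the introduction.

**Theorem 4.9 (Classification).** *Let $X$ be a Banach lattice or, more generally, a Banach space which contains $c_0$ or belongs to $\mathcal X$. Let $Y$ be any Banach space. The following are equivalent:*

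(i) *every closed saddle function on $X\times Y$ with stable attainment satisfies (1.1);*

(ii) *every such function satisfies (1.3) for all continuous convex $f$ and $g$;*

(iii) *$X$ is reflexive, or $Y$ is reflexive, or $X\not\supset c_0$ and $Y\not\supset\ell^\infty$.*

*Proof.* Under the hypothesis on $X$, condition (iii) makes $(X,Y)$ admissible. So (iii) implies (ii) by Theorem 4.4, and clearly (ii) implies (i). If (iii) fails, then neither space is reflexive, and $X\supset c_0$ or $Y\supset\ell^\infty$. Example 4.6 shows that (i) fails. □

The proof that (i) implies (iii) works for every Banach space $X$. The converse needs some hypothesis. If $X$ is James' quasi-reflexive space and $Y=X^*$, then (iii) holds, but Example 4.6 applies with $T$ the identity. We do not classify all pairs of Banach spaces here.

## 5 Applications

We first consider games in which both players always have optimal strategies. A saddle point exists exactly when the two values are attained and equal.

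**Theorem 5.1 (Saddle Points from Optimal Strategies).** *For Banach lattices $X$ and $Y$, the following are equivalent:*

(i) *every closed saddle function on $X\times Y$ for which $v_-(p,q)$ and $v_+(p,q)$ are finite and attained for all $p,q$ has a saddle point;*

(ii) *at least one of the pairs $(X,Y)$ and $(Y,X)$ satisfies (1.2).*

*For separable Banach lattices, these statements hold if and only if $X\not\supset c_0$ or $Y\not\supset c_0$.*

*Proof.* If (ii) holds, apply Theorem 4.9 to $h$ or to its transpose from Lemma 2.1. This gives $v_+(0,0)=v_-(0,0)$, and hence (i).

Suppose that (ii) fails, so that neither space is reflexive. If both contain $c_0$, then Example 4.7 contradicts (i). Otherwise, after transposing if necessary, $X\not\supset c_0$. Then $X\supset\ell^1$, and the failure of (ii) gives $Y\supset\ell^\infty$. Now Example 4.8 contradicts (i).

The last assertion follows because separable spaces do not contain $\ell^\infty$ and reflexive spaces do not contain $c_0$. □

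A Banach space is reflexive if it carries a continuous convex function all of whose linear perturbations attain their minimum (see [13, 15, 20]). Here is the counterpart for saddle functions.

**Corollary 5.2.** *Let $X$ and $Y$ be Banach spaces, and let $h:X\times Y\to\mathbb R$ be continuous and convex-concave.*

(a) *If every continuous linear perturbation of $h$ has a saddle point, then $X$ and $Y$ are reflexive.*

(b) *If $X\in\mathcal X$, $Y\not\supset\ell^\infty$ and $h$ has stable attainment, then $Y$ is reflexive.*

*Proof.* In both cases the sets $K(0,r)$ are compact, by Theorems 4.2 and 4.4. Choose $\varepsilon,c>0$ with $|h|\le c$ on $\varepsilon U_X\times\varepsilon U_Y$. For $\|y\|\le\varepsilon$, let $p$ be a subgradient of $h(\cdot,y)$ at $0$. Then $\|p\|\le2c/\varepsilon$ and $\Phi(p,y)=-h(0,y)\le c$. So $\varepsilon U_Y$ lies in the projection of one set $K(0,r)$, and $Y$ is reflexive.

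In case (a), the same argument applies to $-h$ with the variables exchanged, so $X$ is reflexive too. □

Finally, consider a convex program whose constraint takes values in a dual space $X^*$. Robinson's constraint qualification gives a multiplier in $X^{**}$, which for $X^*=L^\inf$-type spaces is in general only a finitely additive measure. The next theorem gives conditions under which multipliers in $X$ leave no duality gap.

For a weak\* closed convex cone $S\subset X^*$, put $S^+=\{x\in X:\langle s,x\rangle\ge0\text{ for all }s\in S\}$. A map $G:Y\to X^*$ is *$S$-convex* if $\langle G(\cdot),x\rangle$ is convex for each $x\in S^+$.

**Theorem 5.3 (Lagrangian Duality with Predual Multipliers).** *Let $(X,Y)$ be admissible, and let $S\subset X^*$ be a weak\* closed convex cone. Let $G:Y\to X^*$ be continuous and $S$-convex, and let $\varphi:Y\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Suppose that $G(\operatorname{dom}\varphi)+S$ is absorbing, and that the sets $\{y:G(y)\in-S,\ \varphi(y)\le r\}$, $r\in\mathbb R$, are weakly compact. Then*

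$$\min_{G(y)\in-S}\varphi(y)=\sup_{x\in S^+}\ \inf_{y\in Y}\big[\varphi(y)+\langle G(y),x\rangle\big].$$

*Proof.* Let $B=\operatorname{dom}\varphi$. Put $h(x,y)=-\varphi(y)-\langle G(y),x\rangle$ for $x\in S^+$, and $+\infty$ otherwise. Then

$$\Phi(p,y)=\varphi(y)+\sup_{x\in S^+}\langle p+G(y),x\rangle$$

is $\tau$-lower semicontinuous. By the bipolar theorem, it equals $\varphi(y)$ if $p+G(y)\in-S$, and $+\infty$ otherwise. The two hypotheses are therefore those of Theorem 4.3. Taking $f=0$ there and changing signs gives the assertion. □
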